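# Decoding Rewards from Corrupted Demonstrations in Random Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the reward of a zero-sum stochastic game can be recovered from experts whose mistakes follow no model. The transitions are known, the reward depends only on the state, and recovery is up to shift and positive scale. We show that in most large games, equilibrium play is an error-correcting code for the reward.

Take $N$ states and $m$ actions per player, with $m$ between a large constant and $N$, and draw the transition kernel uniformly at random. With high probability, the following holds for all nonconstant rewards at once. If the experts' strategies have normalized equilibrium loss at most $\epsilon$ on a fraction $1/2+O(1/m)$ of the states, and are adversarial elsewhere, the reward can be recovered with relative error $O(\epsilon)$. The threshold $1/2$ is optimal. If only a fraction $p\ge C/\sqrt m$ of the states is accurate, we obtain a list of at most $2/p$ rewards, one of which has error $O(\epsilon)$. The algorithm uses polynomially many convex programs and eigenvector computations.

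For games of any size, and almost every kernel and reward, we also determine exactly when uncorrupted equilibrium play identifies the reward.

## 1 Introduction

Inverse reinforcement learning (IRL) tries to infer a reward function from behavior, and it faces two familiar obstacles. Many rewards explain the same optimal policy [2]. When the expert is not optimal, preferences are also confounded with mistakes [3]. The usual remedy is to postulate how the expert errs, most often through a softmax rule.

Wang and Klabjan [1] proposed to learn a state reward in a zero-sum stochastic game without such a rule. They minimize a performance margin between the experts and Nash equilibrium strategies, and they use a prior to exclude trivial rewards. In their experiments, the correlation between the learned and true rewards hardly changes as the experts deteriorate. They give no recovery guarantee. This leaves open whether such data determine the reward, and how wrong the experts can be.

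We answer these questions for random games. The mechanism is specific to simultaneous moves. A player who mixes in equilibrium is indifferent among the actions in use, and each indifference is a linear equation in the value function. A game can supply on the order of $Nm$ such equations for only $N$ unknowns, and this redundancy can correct errors. The difficulty is that the equations are written in terms of the experts' strategies. At accurate states they depend nonlinearly on the kernel and the reward. At the other states they are chosen by an adversary.

The paper makes three contributions. First, for a uniformly random kernel with sufficiently many actions, we prove that two substantially different rewards share near-equilibrium play at only $O(N/m)$ states. Second, we give an algorithm for these kernels that recovers the reward up to the optimal corruption threshold, and returns a short list when most states are corrupted. It needs no prior on the reward. At small corruption levels, a single linear program suffices. Lastly, for almost every game of any size, we give a necessary and sufficient condition for identification that can be read from the supports of the strategies.

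Sections 2 and 3 cover earlier work and notation. Section 4 presents the objective, the algorithms and the main theorem. Section 5 shows that equilibrium play determines the reward, Section 6 analyzes the algorithms, and Section 7 discusses limitations.

## 2 Related Work

Identifiability results in IRL mostly concern entropy-regularized experts, as in Cao et al. [4] and Rolland et al. [5]. For games, Freihaut and Ramponi [6] show that one observed Nash equilibrium can leave a harmful ambiguity, and they turn to regularization. Liao et al. [7] identify linear payoffs in zero-sum games from quantal response equilibria under a rank condition. Bergerault et al. [8] show that a fixed policy pair can be insufficient, and they query a regularized follower actively. Our experts are unregularized, passively observed and possibly adversarial. The price is that rewards depend only on the state, as in [1], and that the kernel is generic or random.

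Lin et al. [9] impose the equilibrium conditions of a zero-sum stochastic game as constraints and select a reward with a Bayesian prior. Goktas et al. [10] and Feik et al. [11] minimize exploitability losses. The latter allow imperfect equilibria, but guarantee prediction rather than parameter recovery. Kim et al. [12] study the set of rewards compatible with sub-optimal demonstrators. We know of no earlier theorem that recovers the reward from unregularized play when a constant fraction of the states is adversarial.

Several of our techniques are borrowed. Our linear program is in the spirit of the decoder of Candès and Tao [13]. Efficient list-decodable learning goes back to Charikar et al. [14], and the closest setting is regression from batches [15, 16]. Those results use independently sampled covariates in each genuine batch, which equilibrium equations do not provide. The use of sums of top eigenvalues follows Cherapanamjeri et al. [17], and the Gaussian rounding follows Depersin and Lecué [18]. Our uniform statement over subspaces resembles a subspace design [19], and our dimension count resembles one from phase retrieval [20].

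Supports and values of random matrix games are studied in [21, 22, 23]. We need a different fact: two random games have no common approximate equilibrium. Its proof adapts the net arguments for rectangular matrices of Litvak et al. [24].

## 3 Preliminaries

### 3.1 Zero-Sum Discounted Stochastic Game

A game consists of the following.

- **States:** a set $\mathcal S$ of size $N\ge3$.
- **Actions:** the set $[m]$ for each player, with $m\ge 2$. At state $s$, the maximizer uses a distribution $f_s$ and the minimizer uses $g_s$.
- **Reward:** a vector $R\in\mathbb R^N$, paid to the maximizer.
- **Transitions:** a known kernel $P(s'|s,a,b)$.
- **Discount factor:** a known $\gamma\in(0,1)$.

We write $|\cdot|_p$ for the usual vector norms, and we set
$$k=N/m.$$
Unnumbered constants $c,C>0$ are absolute and may change between occurrences.

### 3.2 Value Functions and Nash Equilibrium

For $V\in\mathbb R^N$, define the matrix
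$$M_s(V)_{ab}=\sum_{s'}P(s'|s,a,b)V(s').$$
By Shapley's theorem [25], the value function $V_R$ is the unique solution of $R=\mathcal R(V)$, where
$$\mathcal R(V)(s)=V(s)-\gamma\operatorname{val}M_s(V).$$
A stationary pair is a Nash equilibrium from every initial state exactly when each $(f_s,g_s)$ is a saddle point of $M_s(V_R)$.

Two vectors are *equivalent* if they differ by a positive scale and a constant shift. The map $\mathcal R$ is a Lipschitz bijection, and
$$\mathcal R(\sigma V+\zeta\mathbf 1)=\sigma\mathcal R(V)+(1-\gamma)\zeta\mathbf 1\qquad(\sigma\ge0).$$
Hence rewards are equivalent exactly when their value functions are.

We work in $H=\{V:\sum_sV(s)=0\}$, with inner product
$$\langle V,W\rangle=\frac{V^\top W}{N(N+1)}$$
and norm $\|\cdot\|$. For any other vector, $\|\cdot\|$ is applied after centering. The error of an estimate of a nonconstant reward is
$$d(\hat R,R)=\inf_{\sigma>0}\frac{\|\sigma\hat R-R\|}{\|R\|}.$$

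### 3.3 Random Kernels

A *random kernel* has independent rows $P(\cdot|s,a,b)$, each uniform on the simplex. Its law is normalized volume on the set of all kernels. For orthonormal $V,W\in H$, the pairs $(M_s(V)_{ab},M_s(W)_{ab})$ are then independent and log-concave. They are also isotropic, meaning that they have mean zero and identity covariance.

We use four standard facts.

- **Log-concavity [26, Section 5].** Products and linear images preserve log-concavity. An isotropic log-concave law on $\mathbb R^2$ has density at most $C$. On $\mathbb R$, it has density at most $1$ and satisfies $\Pr(|\xi|>t)\le e^{1-t}$. The density bound gives $\mathbb E\xi_+\ge1/8$.
- **Bernstein's inequality [27].** For independent centered variables with uniformly exponential tails,
$$\Pr\Big(\Big|\sum_i z_i\xi_i\Big|>t\Big)\le2\exp\big(-c\min\{t^2/|z|_2^2,\ t/|z|_\infty\}\big).$$
- **Nets [27].** For $\eta\le1$, any subset of the unit ball of a $j$-dimensional normed space contains an $\eta$-net of itself with at most $(3/\eta)^j$ points.
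- **Chevet–Gordon inequality [28].** If $0\preceq Z\preceq I$ and $\Gamma$ is a standard Gaussian matrix with $j$ columns, then $\mathbb E\|Z^{1/2}\Gamma\|_{\rm op}\le\sqrt{\operatorname{tr}Z}+\sqrt j$.

## 4 Competitive Inverse Reinforcement Learning with Corrupted Demonstrations

### 4.1 Inverse Reinforcement Learning Problem

The learner receives strategies $(f_s,g_s)$ on a set $\mathcal D$ of $n$ states. These may be empirical action frequencies, as in Section 6.2. At least $K$ of the states are nearly in equilibrium for an unknown nonconstant reward, but the learner does not know which. The other strategies are arbitrary. The reward, the set $\mathcal D$ and all strategies may be chosen after seeing $P$.

### 4.2 Objective Function

The one-step margin in [1] vanishes whenever the experts use only actions in the equilibrium supports. We need a loss that also sees the probabilities.

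For a matrix $A$ and strategies $f,g$, put
$$x=Ag,\quad y=A^\top f,\quad \bar f_a=\min(f_a,1/m),\quad \bar g_b=\min(g_b,1/m),\quad \rho=\max(|f|_2,|g|_2).$$
Define
$$L(A)=\frac1\rho\min_{v\in\mathbb R}\Bigg\{\sum_a\Big[\frac{(x_a-v)_+}{m}+\bar f_a(v-x_a)_+\Big]+\sum_b\Big[\frac{(v-y_b)_+}{m}+\bar g_b(y_b-v)_+\Big]\Bigg\}.\tag{1}$$
The dependence on $(f,g)$ is left implicit. The loss is convex and positively homogeneous in $A$, and it ignores constant shifts. It is unchanged under the symmetry
$$(A,f,g)\mapsto(-A^\top,g,f).$$
It vanishes exactly when $(f,g)$ is a saddle point of $A$.

The truncated weights and the factor $1/\rho$ limit the influence of adversarial strategies. Let
$$\nu(A)=\frac1m\Big(\max_{|z|_2=1}|Az|_1+\max_{|z|_2=1}|A^\top z|_1\Big).$$
Taking $v=0$ and using subadditivity gives, for all $(f,g)$,
$$L(A)\le\nu(A),\qquad |L(A)-L(A')|\le\nu(A-A').\tag{2}$$

Let $\ell_s(V)$ be $L(M_s(V))$ evaluated at $(f_s,g_s)$. A state is **$\epsilon$-good** for $R$ if
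$$\ell_s(V_R)\le\epsilon\|V_R\|.$$
Taking $v=f^\top Ag$ in (1) shows that $L(A)\le2\sqrt m\,(\max_a x_a-\min_b y_b)$. So a local Nash gap of at most $\epsilon\|V_R\|/(2\sqrt m)$ makes a state $\epsilon$-good. This is the natural scale: for a fixed $V\in H$ and a random kernel, a row average of $M_s(V)$ has standard deviation $\|V\|/\sqrt m$.

To exclude the trivial reward, we use the experts' advantage over the uniform strategy $u$. Define $Y_s\in H$ by
$$\langle Y_s,V\rangle=\frac{f_s^\top M_s(V)u-u^\top M_s(V)g_s}{\rho_s}.$$
The first estimator is the linear program
$$\min_{V\in H}\sum_{s\in\mathcal D}\ell_s(V)\quad\text{subject to}\quad\sum_{s\in\mathcal D}\langle Y_s,V\rangle=1.\tag{3}$$

### 4.3 Algorithm

For heavier corruption, we maintain a list of unit vectors in $H$ and alternate between gradient steps and pruning. Let $c_1\le1\le C_1$ be the absolute constants of Proposition 3 below, and set
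$$c_2=\frac{c_1}{4C_1},\quad \alpha=\frac{c_1c_2}{2},\quad \lambda=\frac{\alpha}{16C_1^2},\quad q=\sqrt{1-\frac{\alpha^2}{64C_1^2}},\quad \omega=\frac{6C_1}{c_1}.$$
Let $\delta_0=\sqrt{2-2c_2}$, and let $t_0$ be the least integer with $q^{t_0}\le1/(2\omega+2)$.

**Algorithm 1: List decoding of the reward**

*Require:* $P$, $\gamma$, the demonstrations, $K$, and $\epsilon>0$.

1. Apply Algorithm 2 to $(Y_s)$. Let $\mathcal L$ consist of its nonzero outputs, normalized. Set $\delta=\delta_0$.
2. While $\eta:=\delta/(2\omega+2)$ is at least $4\epsilon/\alpha$:
   - *Gradient step.* For $i=0,\dots,t_0-1$, process each $V$ that is in $\mathcal L$ at the start of pass $i$. Choose subgradients $-h_s\in\partial\ell_s(V)$, and apply Algorithm 2 to $(h_s)$ to get $(U_s)$. Add to $\mathcal L$ the normalizations of
   $$V+\lambda q^i\delta\,\big(U_s-\langle U_s,V\rangle V\big),\qquad s\in\mathcal D.$$
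   - *Pruning step.* Discard $V$ unless $\ell_s(V)\le3C_1\eta$ at $K-k$ or more states. Of the remaining vectors, keep a maximal subset with pairwise distances greater than $\omega\eta$.
   - Replace $\delta$ by $\delta/2$.
3. Return $\{\mathcal R(V):V\in\mathcal L\}$.

**Algorithm 2: Candidate directions**

*Require:* vectors $h_s\in H$ for $s\in\mathcal D$.

1. Set $j=\lfloor K/(12k)\rfloor$.
2. Over $w\in[0,1]^{\mathcal D}$ with $\sum_s(1-w_s)\le jk$, minimize the sum of the $j$ largest eigenvalues of $\sum_sw_s\,h_s\otimes h_s$. This is a semidefinite program.
3. Let $E$ be the span of $j$ leading eigenvectors at the optimum. Return the orthogonal projections $U_s=\Pi_Eh_s$.

### 4.4 Main Result

**Theorem 1.** *There are absolute constants $c,C,m_0$ with the following property. If $m_0\le m\le N$, a random kernel satisfies (a)–(c) with probability at least $1-\exp(-cN^{1/3})$. They hold simultaneously for every $\gamma$, every nonconstant $R$, every $\epsilon\in[0,c]$, and all demonstrations on $n$ states of which at least $K$ are $\epsilon$-good.*

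*(a) Let $\epsilon>0$. If $K\ge C\sqrt{nN/m}$, Algorithm 1 returns at most $2n/K$ rewards, one of which satisfies $d(\hat R,R)\le C\epsilon$. If*
$$K\ge\frac n2+C\frac Nm,$$
*it returns exactly one reward, with the same error bound. It uses at most $n^C\log(1/\epsilon)$ linear programs, semidefinite programs and eigendecompositions, each of size polynomial in $N$ and taken to be solved exactly.*

*(b) If $n\ge CN/m$ and $K\ge(1-c)n$, every solution $\hat V$ of (3) satisfies $d(\mathcal R(\hat V),R)\le C\epsilon$.*

*(c) If $K\ge C(N/m)\log m$, the data together with $K$ and $\epsilon$ determine a list of at most $2n/K$ rewards, one of which has error at most $C\epsilon$. No running time is claimed in this part.*

If the good states are in exact equilibrium, part (a) reaches any prescribed precision and part (b) is exact. In case (b), solving the recovered game gives a true Nash equilibrium at every state, including the corrupted states and those never demonstrated.

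## 5 Equilibrium Play Determines the Reward

### 5.1 Generic Games

We start with a count that holds for games of any size. For given strategies and a set $T$ of states, let
$$\mu(T)=\sum_{s\in T}\big(|\operatorname{supp}f_s|+|\operatorname{supp}g_s|-2\big).$$
Say that $V$, or its reward, *explains* $T$ if $(f_s,g_s)$ is a saddle point of $M_s(V)$ for all $s\in T$.

**Proposition 1.**

*(a) For almost every $(P,R)$, the stationary equilibrium is unique and the following holds for each $T$. Every nonconstant reward that explains this equilibrium on $T$ is equivalent to $R$ if and only if $\mu(T)\ge N-2$ and some action at some state of $T$ is unused.*

*(b) For almost every $P$, the following holds for all strategies. If $V,V',\mathbf 1$ are linearly independent and both $V$ and $V'$ explain $T$, then $\mu(T)\le2N-6$.*

*Proof.* Let $\Lambda_s(A)$ consist of $Ag_s$ restricted to $\operatorname{supp}f_s$ and $A^\top f_s$ restricted to $\operatorname{supp}g_s$, each modulo constants. This linear map vanishes when $(f_s,g_s)$ is a saddle point of $A$. Matrices of the form $A_{ab}=x_a+y_b$ show that it maps onto a space of dimension $\mu(\{s\})$.

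(a) The bijection $\mathcal R$ takes null sets to null sets. By Fubini's theorem, it suffices to fix a nonzero $V\in H$ and vary $P$. Complete $V$ to a basis $V,W_1,\dots,W_{N-2}$ of $H$. The matrices $M_s(V)$ and $M_s(W_i)$ are affine coordinates for $P$.

An open dense set of matrices has a unique saddle point, at which unused actions are strictly worse [29]. The property is semialgebraic, so it holds almost everywhere. Fix such matrices $M_s(V)$.

The $\mu(T)\times(N-2)$ matrix with columns $(\Lambda_sM_s(W_i))_{s\in T}$ is a surjective linear function of the remaining coordinates. It therefore has full rank almost everywhere.

If $\mu(T)<N-2$, its kernel gives a nonzero $W\in\operatorname{span}(W_i)$. Then $V+tW$ explains $T$ for small $t$, because the inequalities for unused actions are strict. If $\mu(T)\ge N-2$, only multiples of $V$ in $H$ can explain $T$. A negative multiple does so exactly when no action in $T$ is unused.

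(b) Fix $T$ and the supports. After centering, $V$ and $V'$ span a plane in $H$. Such planes form a set of dimension $2(N-3)$, and the strategies on $T$ have $\mu(T)$ parameters. Given the plane and the strategies, the equations
$$\Lambda_sM_s(V)=\Lambda_sM_s(V')=0\qquad(s\in T)$$
impose $2\mu(T)$ independent affine conditions on $P$. Hence the kernels that admit a solution form a semialgebraic set of codimension at least $\mu(T)-2(N-3)$. This set is null when $\mu(T)>2N-6$. There are finitely many choices of $T$ and the supports. ∎

Pure strategies give $\mu=0$, so it is mixing that makes identification possible. We next prove a robust form of part (b).

### 5.2 Two Random Matrix Games

In the notation of (1), define
$$r(A)=\frac1\rho\min_v\Big\{\sum_a\bar f_a|x_a-v|+\sum_b\bar g_b|y_b-v|\Big\}.$$
This is a seminorm in $A$, and $r\le L$.

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $(A_{ab},B_{ab})$, $a,b\in[m]$, be independent isotropic log-concave pairs, with $m$ sufficiently large. With probability at least $1-e^{-cm}$, every strategy pair $(f,g)$ satisfies*
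$$L(A)+r(B)\ge c_0,\qquad L(A)+L(-A)\ge c_0.\tag{4}$$

*Proof.* For a sign vector $e$ and a unit vector $z$, Bernstein's inequality gives $\Pr(|e^\top Az|>tm)\le2e^{-ctm}$ for $t\ge1$. A union bound over the signs and a $1/2$-net gives a constant $C_0\ge1$ such that
$$\Pr(\nu(A)>t)\le e^{-ctm}\qquad(t\ge C_0).\tag{5}$$
We work on the event $\nu(A),\nu(B)\le C_0$. Each claim below fails on a further event of probability at most $e^{-cm}$. We also require each claim for $(-A^\top,-B^\top)$.

The first claim deals with concentrated strategies.

**Claim 1:** *There is an absolute $\kappa\ge1$ such that $L(A)\ge c$ whenever $\rho\ge\kappa/\sqrt m$.*

*Proof.* For a fixed unit $z$, the average of $((Az)_a)_+$ over $a$ is at least $1/16$ with probability $1-e^{-cm}$.

Suppose a unit $z$ has $|z|_1\le\delta\sqrt m$. Outside its $\lceil\delta m\rceil$ largest coordinates, it has Euclidean norm at most $\sqrt\delta$. All such $z$ therefore lie within $3\sqrt\delta$ of a fixed set of $\exp(O(\delta\log(1/\delta))m)$ sparse unit vectors. The average above is $C_0$-Lipschitz in $z$. For a small absolute $\delta$, a union bound gives
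$$\frac1m\sum_a((Az)_a)_+\ge\frac{|z|_2}{32}\quad\text{whenever }|z|_1\le\delta\sqrt m\,|z|_2.\tag{6}$$
The same holds for $-A^\top$.

Take $\kappa=128C_0/\delta$, and assume by symmetry that $\rho=|g|_2$. Consider any $v$ in (1).

- If $v\le\rho/64$, then (6) applied to $g$ gives $\frac1m\sum_a(x_a-v)_+\ge\rho/64$.
- If $v>\rho/64$ and $|f|_2\le\rho/(128C_0)$, then $\frac1m\sum_b(v-y_b)_+\ge v-C_0|f|_2\ge\rho/128$.
- Otherwise, (6) applies to $f$ and $-A^\top$. It gives $\frac1m\sum_b(v-y_b)_+\ge|f|_2/32\ge\rho/(4096C_0)$. ∎

**Claim 2:** *For each fixed $\theta\in(0,1)$, there is $c_\theta\in(0,1)$ such that:*

*(i) If $|I|\ge\max(|J|,\theta m)$ and $z$ is supported on $J$, then for all $v,v'$,*
$$\sum_{a\in I}\big(|(Az)_a-v|+|(Bz)_a-v'|\big)\ge c_\theta m|z|_2.$$

*(ii) If $z$ has at most $(1-\theta)m$ nonzero coordinates, then $|A^\top z|_1\ge c_\theta m|z|_2$.*

*Proof.* Suppose the sum in (i) is at most $\eta m$ for some unit $z$, where $\eta\le1$. Then $|v|,|v'|\le(C_0+1)/\theta$. Moving $z,v,v'$ to $\eta$-nets leaves the sum at most $C\eta m$.

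At a fixed net point, the $2|I|$ residuals have joint density at most $C^{|I|}$. An $\ell_1$ ball of radius $t$ in dimension $D$ has volume $(2t)^D/D!$. So the event has probability at most $(C\eta/\theta)^{2|I|}$ at that point.

For given $I,J$, there are at most $(3/\eta)^{|I|}(C/(\theta\eta))^2$ net points. For small $\eta$, the total probability is thus at most
$$4^m\big(C/(\theta\eta)\big)^2\big(C\eta/\theta^2\big)^{\theta m}.$$
This is at most $e^{-m}$ when $\eta=\eta(\theta)$ is small and $m$ is large.

For (ii), the same argument gives the bound $2^m(3/\eta)^{(1-\theta)m}(C\eta)^m$, which is also at most $e^{-m}$ for small $\eta$. ∎

**Claim 3:** *If $\rho\le\kappa/\sqrt m$, then $r(A)+r(B)\ge c$.*

*Proof.* Put $\theta=1/(4\kappa^2)$ and $t=c_\theta/(8C_0)$. Let
$$I=\{a:f_a\ge t/m\},\qquad J=\{b:g_b\ge t/m\}.$$
By symmetry, assume $|I|\ge|J|$. Each set carries at least half of its strategy's mass. By Cauchy–Schwarz, $|I|\ge\theta m$ and $|g_J|_2\ge1/(2\sqrt m)$. Also $|g-g_J|_2\le t/\sqrt m$.

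Let $v,v'$ attain $r(A),r(B)$. Since $\bar f_a\ge t/m$ on $I$, Claim 2(i) applied to $g_J$ yields
$$\frac{\kappa\sqrt m}{t}\big(r(A)+r(B)\big)\ge\sum_{a\in I}\big(|(Ag)_a-v|+|(Bg)_a-v'|\big)\ge\Big(\frac{c_\theta}2-2C_0t\Big)\sqrt m=\frac{c_\theta\sqrt m}{4}.\qquad∎$$

Claims 1 and 3 prove the first inequality in (4). The second, which will fix the sign of the reward, needs one more claim.

**Claim 4:** *There is an absolute $\eta>0$ such that $|Ag-v\mathbf 1|_1\ge\eta\sqrt m$ for every $v$ and every strategy $g$ with $|g|_2\le\kappa/\sqrt m$.*

*Proof.* In $\mathbb R^{m+1}$, define
$$\xi_a=(A_{a1},\dots,A_{am},-1),\qquad \tau=(1,\dots,1,0)/\sqrt m.$$
Put $\kappa'=(C_0+2)\kappa$. We first find an absolute $\theta>0$ such that each fixed set $I$ of size $\lfloor(1-\theta)m\rfloor$ satisfies
$$\Pr\Big(\operatorname{dist}\big(\tau,\operatorname{span}(\xi_a:a\in I)\big)>\frac1{2\kappa'}\Big)\le e^{-\theta m/2}.\tag{7}$$

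We have $\mathbb E\xi_a\xi_a^\top=I_{m+1}$. For any unit $e$, we also have $\Pr(|e^\top\xi_a|\le1/16)\le1/2$. If $e^\top\xi_a$ has standard deviation at least $1/4$, this follows from the density bound. Otherwise its mean exceeds $0.96$ in absolute value, and Chebyshev's inequality applies.

Reveal the vectors indexed by $I$ one at a time. Let $\Pi_i$ project onto the orthogonal complement of the first $i-1$ of them. Almost surely it has rank $d_i=m+2-i$. If $\Pi_i\tau=0$ there is nothing left to prove, so let $e$ be the direction of $\Pi_i\tau$. The next vector $\xi$ multiplies the squared distance from $\tau$ by
$$1-\frac{(e^\top\xi)^2}{|\Pi_i\xi|_2^2}.$$
Markov's inequality gives $\Pr(|\Pi_i\xi|_2^2>4d_i)\le1/4$. So with conditional probability at least $1/4$, the factor is at most $1-1/(1024d_i)$. Let $\chi_i$ indicate this event, with $\chi_i=1$ once the distance is zero.

For large $m$, we have $\sum_i1/d_i\ge\log(1/(2\theta))$ and $\sum_i1/d_i^2\le1/(\theta m)$. By Azuma's inequality, with probability at least $1-e^{-\theta m/2}$,
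$$\sum_i\frac{\chi_i}{d_i}\ge\frac14\log\frac1{2\theta}-1.$$
The final squared distance is at most $\exp(-\sum_i\chi_i/(1024d_i))$. This proves (7) for small $\theta$.

Choose $\beta\in(0,\theta)$ so that $[m]$ has at most $e^{\theta m/4}$ subsets $Z$ of size at most $\beta m$. Let $I(Z)$ be the first $\lfloor(1-\theta)m\rfloor$ indices outside $Z$. By a union bound, we may assume that the distance in (7) is at most $1/(2\kappa')$ for every $I(Z)$.

Set $\eta=c_\theta\beta/4$, and suppose $|Ag-v\mathbf 1|_1<\eta\sqrt m$. Then $|v|\le(1+C_0\kappa)/\sqrt m$, so $|(g,v)|_2\le\kappa'/\sqrt m$. The set
$$Z=\{a:|(Ag)_a-v|>\eta/(\beta\sqrt m)\}$$
has size at most $\beta m$.

Write the orthogonal decomposition $\tau=\sum_{a\in I(Z)}z_a\xi_a+\tau'$. The projection has norm at most $1$, so $|A^\top z|_1\le\sqrt m$. Claim 2(ii) then gives $|z|_1\le\sqrt m|z|_2\le1/c_\theta$. Taking the inner product with $(g,v)$ gives the contradiction
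$$\frac1{\sqrt m}\le\frac{\eta}{c_\theta\beta\sqrt m}+\frac1{2\sqrt m}=\frac3{4\sqrt m}.\qquad∎$$

We now prove the second inequality in (4). By Claim 1, assume $\rho\le\kappa/\sqrt m$. At least $m/(4\kappa^2)$ coordinates of $f$ are at least $1/(2m)$, so $\sum_a\bar f_a\ge1/(8\kappa^2)$.

Put $L_\pm=L(A)+L(-A)$, and let $v$ and $-v'$ attain the two minima. Then
$$|v-v'|\sum_a\bar f_a\le\sum_a\bar f_a\big(|x_a-v|+|x_a-v'|\big)\le\rho L_\pm.$$
Therefore
$$\frac1m|x-v\mathbf 1|_1\le\frac1m\sum_a\big[(x_a-v)_++(v'-x_a)_+\big]+|v-v'|\le9\kappa^2\rho L_\pm.$$
Claim 4 gives $L_\pm\ge\eta/(9\kappa^3)$. This proves Proposition 2. ∎

### 5.3 Uniform Bounds for the Stochastic Game

For a subspace $E\subseteq H$, let $\nu_s(E)$ be the maximum of $\nu(M_s(V))$ over unit $V\in E$.

**Proposition 3.** *There are absolute constants $c_1\le1\le C_1$ and $m_0$ such that, for $m_0\le m\le N$, a random kernel has the following properties with probability at least $1-\exp(-cN^{1/3})$.*

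*(P1) For every $E$ of dimension $1\le j\le m$ and every $T\subseteq\mathcal S$,*
$$\sum_{s\in T}\nu_s(E)\le C_1(|T|+jk).$$
*In particular, fewer than $jk$ states have $\nu_s(E)>2C_1$.*

*(P2) For every $E$ of dimension $2\le j\le c_1m$, all but $C_1jk$ states satisfy*
$$L(M_s(V))+L(M_s(V'))\ge c_1\|V-V'\|$$
*for all unit $V,V'\in E$ and all strategy pairs.*

*(P3) For all $V,V'$ and all $\gamma$,*
$$\tfrac12\|V-V'\|\le\|\mathcal R(V)-\mathcal R(V')\|\le\tfrac32\|V-V'\|.$$

*Proof.* **(P1).** For a linear map $\Phi:\mathbb R^j\to H$, let $\nu_s(\Phi)=\max_{|z|_2\le1}\nu(M_s(\Phi z))$. Fix $\Phi$ with $\|\Phi\|_{\rm op}\le1$. The proof of (5), with an extra net of size $6^j\le6^m$, gives
$$\mathbb E\exp(cm\,\nu_s(\Phi))\le e^{Cm}.$$
States are independent and $mk=N$. So for large $C$,
$$\Pr\Big(\sum_{s\in T}\nu_s(\Phi)>C(|T|+jk)\Big)\le e^{-10jN}.$$
Take a union bound over $j$, over $T$, and over a $1/2$-net of the operator unit ball, which has at most $6^{jN}$ points. The sum is a seminorm in $\Phi$, so passing from the net to the ball costs a factor of two.

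The last assertion follows by taking $T=\{s:\nu_s(E)>2C_1\}$.

**(P2).** Put $\eta=c_0/(16C_1)$. Fix an isometry $\Phi:\mathbb R^j\to H$ and an $\eta$-net of orthonormal pairs in $\mathbb R^j$. Say that $s$ *fails for* $\Phi$ if (4) fails for $(M_s(\Phi z),M_s(\Phi z'))$ at some net pair $(z,z')$.

For $j\le c_1m$ with $c_1$ small, this has probability at most $(3/\eta)^{2j}e^{-cm}\le e^{-cm/2}$. The probability that $Cjk$ or more states fail is therefore at most $2^Ne^{-cCjN/2}$. For large $C$, this permits a union bound over $j$ and over an $\eta$-net of isometries of size $(3/\eta)^{jN}$, with total probability at most $e^{-N}$.

Given $E$, approximate an isometry onto $E$ by a net point $\Phi$. Remove the states that fail for $\Phi$. Also remove the at most $2jk$ states with $\nu_s(E+\operatorname{range}\Phi)>2C_1$.

Each vector of an orthonormal pair in $E$ is within $2\eta$ of the corresponding vector in the image of a net pair. By (2), the left sides of (4) change by at most $8C_1\eta=c_0/2$. So at every remaining state, (4) holds with constant $c_0/2$ for all orthonormal pairs in $E$.

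Write $V'=\cos\phi\,V+\sin\phi\,W$, with $V,W$ orthonormal in $E$ and $\phi\in[0,\pi]$. Let $A,A',B$ be the matrices of $V,V',W$, and put $F=L(A)+L(A')$. Since $r$ is a seminorm bounded by $L$, we have $\sin\phi\;r(B)\le F$. The two inequalities in (4) now give
$$F\ge\frac{c_0}4\sin\phi=\frac{c_0}8\|V-V'\|\,\|V+V'\|,\qquad F\ge\frac{c_0}2-2C_1\|V+V'\|.$$
Use the second bound when $\|V+V'\|\le c_0/(8C_1)$, and the first otherwise. This proves (P2), after decreasing $c_1$ and increasing $C_1$.

**(P3).** A coordinate of a uniform point of the simplex exceeds $t$ with probability $(1-t)^{N-1}$. So, with the required probability, all transition probabilities are at most $N^{-2/3}$. Every centered row $p-\mathbf 1/N$ then has squared Euclidean norm at most $N^{-2/3}$.

Condition on one centered row with this norm bound. Its dot product with a centered row from another state is centered and log-concave, with standard deviation at most $N^{-4/3}$. It exceeds $1/(8N)$ in absolute value with probability at most $e^{1-N^{1/3}/8}$. A union bound covers all of the at most $N^6$ pairs.

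We may take $V,V'\in H$. The difference $\operatorname{val}M_s(V)-\operatorname{val}M_s(V')$ lies between the smallest and largest entries of $M_s(V-V')$. Hence
$$\mathcal R(V)-\mathcal R(V')=(I-\gamma Q)(V-V'),$$
where row $s$ of $Q$ is a convex combination of centered rows at state $s$. Gershgorin's theorem gives $\|QQ^\top\|_{\rm op}\le N^{-2/3}+1/8\le1/4$, which proves (P3). ∎

## 6 Analysis of the Algorithms

### 6.1 Proof of Theorem 1

The argument is deterministic given (P1)–(P3). Let $V^*$ be $V_R$, centered and normalized. By (P3),
$$d(\mathcal R(V),R)\le3\|V-V^*\|,$$
so it suffices to estimate $V^*$.

Call a family $(h_s)$ *admissible* if $|\langle h_s,U\rangle|\le\nu(M_s(U))$ for all $s$ and $U$. Then $\|\Pi_Eh_s\|\le\nu_s(E)$ for every $E$. The family $(Y_s)$ is admissible. By (2), so are the subgradient families in Algorithm 1.

**Claim 5:** *All but $2C_1k$ good states satisfy $\langle Y_s,V^*\rangle\ge c_1$.*

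*Proof.* Let $v$ attain $\ell_s(V^*)$. The identity $t=|t|-2(-t)_+$ gives
$$\rho_s\langle Y_s,V^*\rangle=\frac1m\sum_b(y_b-v)+\frac1m\sum_a(v-x_a)\ge\rho_s\big(\ell_s(-V^*)-2\ell_s(V^*)\big).$$
Apply (P2) to $V^*$ and $-V^*$ in any plane containing them. Outside $2C_1k$ states, every good state has $\langle Y_s,V^*\rangle\ge2c_1-3\epsilon\ge c_1$. ∎

**Claim 6:** *Let $K\ge C\sqrt{nk}$, let $(h_s)$ be admissible, and let $\beta\ge\alpha$. Suppose $\|D\|\le\Delta$ with $\Delta>0$, and $\langle h_s,D\rangle\ge\beta\Delta$ for at least $K/2$ states. Then some output of Algorithm 2 satisfies*
$$\langle U_s,D\rangle\ge\beta\Delta/2,\qquad\|U_s\|\le2C_1.$$

*Proof.* Since $K\le n\le N$ and $K\ge C^2k$, we have $\max(1,K/(24k))\le j\le m/12$.

Fix $Z$ with $0\preceq Z\preceq I$ and $\operatorname{tr}Z=j$. Let $\Phi=Z^{1/2}\Gamma$, where $\Gamma:\mathbb R^j\to H$ is standard Gaussian. By (P1), for every $T\subseteq\mathcal D$,
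$$\sum_{s\in T}|\Phi^*h_s|_2\le\|\Phi\|_{\rm op}\,C_1(|T|+jk).$$
Now $\mathbb E\|\Phi\|_{\rm op}\le2\sqrt j$ and $\mathbb E|\Phi^*h|_2\ge\sqrt{2j/\pi}\,\langle h,Zh\rangle^{1/2}$. Taking expectations gives
$$\sum_{s\in T}\langle h_s,Zh_s\rangle^{1/2}\le3C_1(|T|+jk).$$
So fewer than $jk$ states have $\langle h_s,Zh_s\rangle>36C_1^2$. Giving these states weight zero, and the others weight one, yields a feasible $w$ with $\sum_sw_s\langle h_s,Zh_s\rangle\le36C_1^2n$.

By Ky Fan's principle, the objective of Algorithm 2 is the maximum of this bilinear expression over $Z$. The minimax theorem shows that its optimal value is at most $36C_1^2n$. The eigenvalues outside $E$ are thus at most $36C_1^2n/j$.

We now discard three kinds of states.

- At most $2jk$ states have $w_s<1/2$.
- Fewer than $jk$ states have $\|U_s\|>2C_1$.
- At most $288C_1^2n/(\beta^2j)$ states have both $w_s\ge1/2$ and $\langle h_s,D-\Pi_ED\rangle>\beta\Delta/2$.

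The first two counts sum to at most $K/4$. The third is less than $K/4$ when $C$ is large. So one of the $K/2$ states in the hypothesis remains, and it satisfies the claim. ∎

**Claim 7:** *Let $K\ge C\sqrt{nk}$, and let $V$ be a unit vector with $\|V-V^*\|\le\delta$, where $4\epsilon/\alpha\le\delta\le\delta_0$. Then either $V$, or one of the vectors produced from it with step size $\lambda\delta$, is within $q\delta$ of $V^*$.*

*Proof.* Put $\Delta=\|V-V^*\|$. Since $q\ge1/2$, we may assume $\Delta>\delta/2$. Let $D=V^*-\langle V,V^*\rangle V$. Then $\|D\|\le\Delta$ and $\langle V,V^*\rangle\ge c_2$.

By convexity and homogeneity, $\langle-h_s,V\rangle=\ell_s(V)$ and $\langle-h_s,V^*\rangle\le\ell_s(V^*)$. By (P2), at least $K-2C_1k\ge K/2$ good states satisfy
$$\langle h_s,D\rangle\ge c_2(c_1\Delta-\epsilon)-\epsilon\ge\alpha\Delta.$$
Claim 6 supplies $U$ with $\langle U,D\rangle\ge\alpha\delta/4$ and $\|U\|\le2C_1$. For $V^+=V+\lambda\delta(U-\langle U,V\rangle V)$, we obtain
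$$\|V^+-V^*\|^2\le\delta^2\big(1-\lambda\alpha/2+4\lambda^2C_1^2\big)=q^2\delta^2.$$
Since $\|V^+\|\ge1$, normalizing $V^+$ projects it onto the unit ball. This cannot increase its distance to $V^*$. ∎

**Part (a).** We show that $\mathcal L$ contains a vector within $\delta$ of $V^*$ at the start of every round. Initially, Claims 5 and 6, with $D=V^*$ and $\beta=c_1$, give a member with $\langle V,V^*\rangle\ge c_2$. This member is within $\delta_0$ of $V^*$.

Within a round, $q^i\delta\ge\eta\ge4\epsilon/\alpha$ for all $i<t_0$. Claim 7 therefore produces a vector within $\eta$ of $V^*$. By (P1) and (2), its loss is at most $\epsilon+2C_1\eta\le3C_1\eta$ at $K-k$ or more states, so it passes the first pruning test. The separated subset then contains a vector within $(\omega+1)\eta=\delta/2$ of $V^*$. The algorithm stops with $\delta=O(\epsilon)$, and it runs at least one round because $\epsilon\le c$.

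For the list size, consider two retained vectors. At a state where both have loss at most $3C_1\eta$, the losses sum to at most $c_1\omega\eta$. This is less than $c_1$ times their distance, so by (P2) there are at most $2C_1k$ such states. For any $J$ retained vectors, inclusion–exclusion gives
$$n\ge J(K-k)-J(J-1)C_1k\ge J(K-JC_1k).$$
If $K^2\ge6C_1nk$, this is false for $J=\lfloor2n/K\rfloor+1$. So the list has at most $2n/K$ members.

If $K\ge n/2+Ck$, the inequality is false for $J=2$. In this case $K\ge\sqrt{2Cnk}$, so the preceding claims also apply once $C$ is large.

Each round calls Algorithm 2 at most $O(n(n+1)^{t_0})$ times, and there are $O(\log(1/\epsilon))$ rounds. Subgradients and matrix game values are computed by linear programming. This proves (a).

**Part (b).** We may assume that $k$ and $n-K$ are at most $\beta n$, for a small absolute $\beta$. Put $Y=\sum_sY_s$. Claim 5 and (P1) give
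$$\langle Y,V^*\rangle\ge c_1n/2,\qquad\|Y\|\le2C_1n.$$
So (3) is feasible. Rescale a solution so that $\langle Y,\hat V\rangle=\langle Y,V^*\rangle$.

Put $t=\|\hat V\|$ and $\Delta=\|\hat V-V^*\|$. The identity $(1-t)\langle Y,V^*\rangle=\langle Y,\hat V-tV^*\rangle$ implies
$$\Delta\le\frac{5C_1}{c_1}\|\hat V-tV^*\|.$$
Let $c_3=c_1^2/(5C_1)$, and apply (P2) to $V^*$ and $\hat V/t$. Since $t\le1+\Delta$, all but $2C_1k$ good states satisfy
$$\ell_s(\hat V)-\ell_s(V^*)\ge c_1\|\hat V-tV^*\|-(t+1)\epsilon\ge(c_3-\epsilon)\Delta-2\epsilon.$$
There are $O(\beta n)$ other states. By (P1) and (2), their differences sum to at least $-C\beta n\Delta$. Optimality of $\hat V$ gives
$$0\ge\tfrac12n(c_3-\epsilon)\Delta-2n\epsilon-C\beta n\Delta.$$
For small $\beta$ and $\epsilon$, this forces $\Delta\le C\epsilon$.

**Part (c).** Call a unit vector *plausible* if its loss is at most $\epsilon$ at $K$ or more states. Suppose there are $J=\lfloor2n/K\rfloor+1$ plausible vectors with pairwise distances greater than $2\epsilon/c_1$. The hypothesis on $K$ ensures $J\le c_1m$.

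Let $n_i$ count the states at which at least $i$ of these vectors have loss at most $\epsilon$. Fix $i\ge2$, and select each vector independently with probability $2/i$. At each of the $n_i$ states, with probability at least $1/2$, two selected vectors have loss at most $\epsilon$.

If $j\ge2$ vectors are selected, apply (P2) to a $j$-dimensional subspace containing them. It shows that at most $C_1jk$ states have two such vectors. Taking expectations gives $n_i\le4C_1kJ/i$. Hence
$$KJ\le\sum_{i=1}^Jn_i\le n+4C_1kJ\log J\le n+KJ/2,$$
which contradicts $J>2n/K$.

So a maximal separated family of plausible vectors has at most $2n/K$ members. Since $V^*$ is plausible, some member is within $2\epsilon/c_1$ of it. This proves Theorem 1. ∎

### 6.2 Sampled Demonstrations

The data in [1] are triples $(s,a,b)$. The next result shows that $O(N/\epsilon^2)$ triples suffice, whatever the number of actions, when they are spread over $O(N/m)$ states.

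**Corollary 1.** *Assume (P1)–(P3), $n\ge CN/m$ and $0<\epsilon\le c$. Suppose a fixed set of at least $0.6n$ states is $\epsilon$-good, and at least $m/\epsilon^2$ independent action pairs are sampled at each of them. The data at the other states may be arbitrary. Run Algorithm 1 on the empirical frequencies, with $K=0.55n$ and accuracy $300C_1\epsilon$. With probability at least $1-e^{-cn}$, it returns a single reward, with error at most $C\epsilon$.*

*Proof.* At least $0.59n$ of the good states have $\nu(M_s(V^*))\le2C_1$. Fix one, and mark empirical quantities with hats. Both $|\hat f-f|_2$ and $|\hat g-g|_2$ have root mean square at most $\epsilon/\sqrt m\le\epsilon\rho$. By Jensen's inequality, $\mathbb E\min(\hat f_a,1/m)\le\bar f_a$, and likewise for $g$.

Evaluating the empirical loss at the true minimizing $v$ gives
$$\mathbb E[\hat\rho\,\hat\ell_s(V^*)]\le\rho\epsilon+2C_1\rho\epsilon\le3C_1\rho\epsilon.$$
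Also $\Pr(\hat\rho<\rho/2)\le4\epsilon^2\le0.01$. By Markov's inequality, the state is $300C_1\epsilon$-good for the empirical frequencies with probability at least $0.97$.

By Hoeffding's inequality, at least $0.55n$ states have this property with probability $1-e^{-cn}$. Theorem 1(a) now applies. ∎

### 6.3 Sharpness

**Corruption threshold and list size.** For any kernel and $K\ge2$, take $\lfloor n/K\rfloor$ disjoint blocks of $K$ states. Let the blocks play exact equilibria of mutually orthogonal rewards in $H$. Each reward satisfies our assumption, and no estimate has error below $1/2$ for two of them. So $\lfloor n/K\rfloor$ candidates are necessary, and unique recovery is impossible when $K\le n/2$.

**Number of states.** We always have $\mu(T)\le(2m-2)|T|$. By Proposition 1(a), fewer than $(N-2)/(2m-2)$ states almost never identify the reward, even without errors. The order $N/m$ needed for unique recovery is thus optimal, and part (c) is optimal up to the logarithm.

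**Accuracy.** Let the demonstrations be exact for a unit vector $V$, and let $V'$ be a unit vector at distance $\epsilon/(2C_1)$ from it. By (P1), all but $k$ states are $\epsilon$-good for $V'$. By (P3) and homogeneity, $d(\mathcal R(V'),\mathcal R(V))\ge c\epsilon$. So error of order $\epsilon$ is unavoidable when $K\le n-k$.

## 7 Conclusion and Future Work

Mixed equilibrium play carries much more information about a state reward than an optimal pure policy does. For almost every game, the supports tell us whether that information identifies the reward. For most games with many actions, it also corrects arbitrary errors at nearly half of the states, and it narrows the reward to a short list when most states are wrong.

The robust guarantees concern dense, rapidly mixing random kernels. They do not cover sparse deterministic games such as the chasing game of [1]. In a sparse game, an adversary can corrupt every predecessor of a given state, so the appropriate goal is recovery at most states. The threshold $m_0$ and the exponent in Algorithm 1 are also large, and we have not tested either estimator numerically.

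Two further questions remain. One is whether efficient list decoding extends from $K\asymp\sqrt{nN/m}$ down to the range of Theorem 1(c). The other is whether the same tolerance to corruption is possible when each state is observed only once.
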